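\documentclass[12pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{algorithm}{Algorithm}[section]

\DeclareMathOperator{\osc}{osc}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bla}{\bm{\lambda}}

\title{A short convergence proof for the M-step\\
in estimating the Bernstein copula}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The M-step of the EM algorithm of Dou, Kuriki, Lin and Richards for the
Bernstein copula is an alternating iteration for two vectors of Lagrange
multipliers. A short proof of its linear convergence is given, using only one
identity and one inequality for weighted averages. The original result is
local, whereas the new argument applies to every starting point and yields an
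explicit error bound at every iteration.
\end{abstract}

\section{Introduction}

We consider an algorithm of \citet{Dou-etal16} for fitting the Bernstein copula
\citep{Sancetta-Satchell04}, which is also the copula of the order-statistics
construction of \citet{Baker08}. This copula is a mixture of $mn$ products of
beta distributions, and its weights $R=(r_{k,l})$ range over the polytope
\begin{equation}
\label{sumr}
 \sum_{l=1}^n r_{k,l}=\frac1m,\qquad \sum_{k=1}^m r_{k,l}=\frac1n,\qquad
 r_{k,l}\ge 0 \qquad (1\le k\le m,\ 1\le l\le n).
\end{equation}
Dou et al.\ estimate $R$ by an expectation-maximization (EM) algorithm. To
enforce (\ref{sumr}), their M-step adjusts the Lagrange multipliers of the
columns and of the rows in turn.

Their main result (Proposition 2.1 of their paper) is that this inner iteration
converges linearly when it is started near the solution. They linearize the
iteration, bound a singular value, apply the Perron--Frobenius theorem, and
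diagonalize the Jacobian after projecting out a redundant direction. Convergence
from arbitrary starting points is left there as an open problem.

Iterations of this type have also been studied in optimization.
\citet{Luo-Tseng92,Luo-Tseng93} proved linear convergence for a broad class of
coordinate descent and dual ascent methods, by bounding the distance to the
solution set in terms of a residual. \citet{Friedland25} appealed to the theory
of coordinate descent for the linear convergence of a closely related iteration
in optimal transport with a logarithmic barrier. The M-step is itself a dual
coordinate method, so we do not claim that global convergence is new as a
qualitative fact. For optimal transport regularized by general divergences,
\citet{DiMarino-Gerolin20} and \citet{Terjek-GonzalezSanchez22} obtained
convergence of the alternating iteration from a priori estimates and
compactness.

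Our purpose is to give a direct proof that needs no linearization, eigenvalues,
residual bound or compactness of the iterates. Its principle goes back to Markov
and Doeblin: if several weighted averages of the same numbers all give weight at
least $\delta$ to one common index, then the range of the averages is at most
$1-\delta$ times the range of the numbers; see \citet[Section~1]{Gaubert-Qu15}.
Contraction of the range, on the logarithmic scale, is also the classical route
to the linear convergence of Sinkhorn's matrix scaling
\citep{Franklin-Lorenz89,Merigot-Thibert20}. What we add is that, in the M-step,
each new error is \emph{exactly} a weighted average of the old errors, up to
sign, and that the position of the smallest current multiplier serves as the
common index, with a $\delta$ that does not depend on the iterate.

Section~\ref{sec:m} describes the algorithm and states the result.
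Section~\ref{sec:discussion} discusses the size of the rate. The proof is in the
Appendix and uses none of the results cited above.

\section{The M-step and its convergence}
\label{sec:m}

The E-step supplies numbers $\bar\tau_{k,l}$ with sum $1$. As in the proposition
of Dou et al., we assume that all of them are positive. The M-step has to
maximize $\sum_{k,l}\bar\tau_{k,l}\log r_{k,l}$ over (\ref{sumr}). We call
$(\bmu^*,\bla^*)\in\mathbb{R}^m\times\mathbb{R}^n$ a \emph{solution} if the
numbers
\begin{equation}
\label{rkl}
 r^*_{k,l}=\frac{\bar\tau_{k,l}}{\mu^*_k+\lambda^*_l}
\end{equation}
are positive and satisfy (\ref{sumr}). These are the Lagrange conditions of the
problem, and they are solved by the following iteration.

\begin{algorithm}[\citealp{Dou-etal16}]
\label{alg:m}
\hfill

Step M0: Choose $\bmu^{(0)}\in\mathbb{R}^m$ (by default
$\mu^{(0)}_k\equiv1/2$). Then run Steps M1--M3 for $t=0,1,\ldots$.

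Step M1: For each $l$, define $\lambda^{(t)}_l>-\min_k\mu^{(t)}_k$ by
\[
 \sum_{k=1}^m\frac{\bar\tau_{k,l}}{\mu^{(t)}_k+\lambda^{(t)}_l}=\frac1n .
\]

Step M2: For each $k$, define $\widetilde\mu^{(t+1)}_k>-\min_l\lambda^{(t)}_l$ by
\[
 \sum_{l=1}^n\frac{\bar\tau_{k,l}}{\widetilde\mu^{(t+1)}_k+\lambda^{(t)}_l}
 =\frac1m .
\]

Step M3: Obtain $\bmu^{(t+1)}$ by adding one constant to all entries of
$\widetilde{\bmu}^{(t+1)}$, chosen so that
$\sum_k\mu^{(t+1)}_k=\sum_k\mu^{(0)}_k$.
\end{algorithm}

\begin{remark}
Steps M1 and M2 are well defined. On the stated half-line, each left-hand side
is a continuous function of the unknown that decreases strictly from $\infty$
to $0$.
\end{remark}

\begin{remark}
A solution exists. The continuous function
$\prod_{k,l}r_{k,l}^{\bar\tau_{k,l}}$ attains its maximum over the compact set
(\ref{sumr}) at some $R^*$. It is positive at $r_{k,l}\equiv1/(mn)$, so every
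entry of $R^*$ is positive. The constraints are linear, and Lagrange's rule for
the logarithm of this function gives
$\bar\tau_{k,l}/r^*_{k,l}=\mu^*_k+\lambda^*_l$. Adding a constant to every
$\mu^*_k$ and subtracting it from every $\lambda^*_l$, we can impose the
normalization
\begin{equation}
\label{normal}
 \sum_{k=1}^m\mu^*_k=\sum_{k=1}^m\mu^{(0)}_k ,
\end{equation}
which Step M3 forces on any limit and which Dou et al.\ also adopt.
\end{remark}

For a vector $\bm x$, write $\Vert\bm x\Vert_\infty=\max_k|x_k|$ and
$\osc(\bm x)=\max_k x_k-\min_k x_k$.

\begin{proposition}
\label{prop:main}
Let all $\bar\tau_{k,l}$ be positive, let $\bmu^{(0)}\in\mathbb{R}^m$ be
arbitrary, and let $(\bmu^*,\bla^*)$ be a solution satisfying (\ref{normal}).
Put
\[
 \rho=\min_{k,l}r^*_{k,l},\qquad \nu=(1-m\rho)(1-n\rho).
\]
Then $0\le\nu<1$, and the iterates of Algorithm~\ref{alg:m} satisfy
\begin{equation}
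\label{bound}
 \Vert\bla^{(t)}-\bla^*\Vert_\infty
 \le\Vert\bmu^{(t)}-\bmu^*\Vert_\infty
 \le\nu^{t}\osc\bigl(\bmu^{(0)}-\bmu^*\bigr),\qquad t=0,1,\ldots.
\end{equation}
\end{proposition}

The proposition of Dou et al.\ asserts that both errors are $O(\nu^t)$ for some
$\nu\in(0,1)$, provided that $\Vert\bmu^{(0)}-\bmu^*\Vert\le c$ and
$\Vert\bla^{(0)}-\bla^*\Vert\le d$ for suitable $c,d>0$. By (\ref{bound}), this
holds in any norm and for every choice of $c$ and $d$. (Our $\nu$ vanishes only
if $m=1$ or $n=1$, and then any number in $(0,1)$ will do.) Since the iterates
have only one limit, (\ref{bound}) also shows that the normalized solution is
unique.

\section{Discussion}
\label{sec:discussion}

We add two comments on the rate. Neither is needed for
Proposition~\ref{prop:main}.

First, the bound can be expressed in terms of the data alone. Let $M=\max(m,n)$.
The sum $\sum_{k,l}(\mu^*_k+\lambda^*_l)r_{k,l}$ takes the same value for all
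$R$ in (\ref{sumr}), and the choice $R=R^*$ shows that this value is $1$. Any
prescribed entry of $R$ can be made equal to $1/M$: take the distribution of
$(\lceil mU\rceil,\lceil nU\rceil)$ with $U$ uniform on $(0,1)$, and permute
rows and columns. Hence $0<\mu^*_k+\lambda^*_l\le M$ for all $k,l$. It follows
that $\osc(\bmu^*)\le M$ and, by (\ref{rkl}), that
$\nu\le1-M\rho\le1-\min_{k,l}\bar\tau_{k,l}$. From the default starting point,
both errors are therefore at most
\[
 \max(m,n)\Bigl(1-\min_{k,l}\bar\tau_{k,l}\Bigr)^{t}.
\]

Second, the proof of Dou et al.\ identifies an asymptotic rate that does not
appear in their statement, and this rate can be recovered as well. Let $m\ge2$,
let $C$ be the matrix with entries $r^*_{k,l}/(\mu^*_k+\lambda^*_l)$, and let
$G$ and $H$ be the diagonal matrices of its row and column sums. Identity
(\ref{average}) below and its counterpart for Step M2 give
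\[
 \widetilde{\bmu}^{(t+1)}-\bmu^*=T_t\,\bigl(\bmu^{(t)}-\bmu^*\bigr)
\]
with $T_t$ a stochastic matrix. By (\ref{bound}), therefore,
$\widetilde{\bmu}^{(t)}$ also tends to $\bmu^*$, and the formula for the weights
shows that $T_t\to T=G^{-1}CH^{-1}C'$. The matrix $T$ is self-adjoint and
positive semidefinite for the inner product $\bm u'G\bm v$. Its norm on
$\mathbb{R}^m$ modulo constant vectors is thus its second largest eigenvalue
$\nu_2$, and the corresponding norm of $T_t$ tends to $\nu_2$. As the entries of
$\bmu^{(t)}-\bmu^*$ sum to zero, both errors are $O((\nu_2+\varepsilon)^t)$ for
every $\varepsilon>0$. This is their rate, now valid from every starting point.

\appendix
\section{Proof of Proposition~\ref{prop:main}}

The $mn$ positive numbers $r^*_{k,l}$ sum to $1$, so $0<\rho\le1/(mn)$ and
$0\le\nu<1$. Fix $t$, omit the superscript $(t)$, and put
\[
 x_k=\mu_k-\mu^*_k,\qquad y_l=\lambda^*_l-\lambda_l,\qquad
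 w_{k,l}=\frac{r^*_{k,l}}{\mu_k+\lambda_l}>0 .
\]
Since $x_k-y_l=(\mu_k+\lambda_l)-(\mu^*_k+\lambda^*_l)$, equation (\ref{rkl})
and Step M1 give
\[
 \sum_{k}w_{k,l}(x_k-y_l)
 =\sum_{k}r^*_{k,l}-\sum_{k}\frac{\bar\tau_{k,l}}{\mu_k+\lambda_l}
 =\frac1n-\frac1n=0 .
\]
Thus every $y_l$ is a weighted average of $x_1,\ldots,x_m$:
\begin{equation}
\label{average}
 y_l=\sum_{k}\frac{w_{k,l}}{w_{+l}}\,x_k,\qquad w_{+l}=\sum_k w_{k,l}.
\end{equation}
Choose $j$ with $\mu_j=\min_k\mu_k$. For every $l$,
\[
 w_{+l}\le\sum_k\frac{r^*_{k,l}}{\mu_j+\lambda_l}=\frac{1}{n(\mu_j+\lambda_l)},
 \qquad\text{so}\qquad
 \frac{w_{j,l}}{w_{+l}}\ge n\,r^*_{j,l}\ge n\rho .
\]
Hence $y_l-n\rho\,x_j$ is a combination of $x_1,\ldots,x_m$ with nonnegative
coefficients of sum $1-n\rho$, and so it lies between $(1-n\rho)\min_k x_k$ and
$(1-n\rho)\max_k x_k$. Because $j$ does not depend on $l$, this gives
\[
 \osc\bigl(\bla^{(t)}-\bla^*\bigr)\le(1-n\rho)\osc\bigl(\bmu^{(t)}-\bmu^*\bigr).
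\]
Step M2 is Step M1 with rows and columns exchanged, and the constant added in
Step M3 does not affect $\osc$. The same argument therefore gives
\[
 \osc\bigl(\bmu^{(t+1)}-\bmu^*\bigr)\le(1-m\rho)\osc\bigl(\bla^{(t)}-\bla^*\bigr).
\]
By induction, $\osc(\bm x)\le\nu^t\osc(\bmu^{(0)}-\bmu^*)$. Finally,
$\Vert\bm y\Vert_\infty\le\Vert\bm x\Vert_\infty$ by (\ref{average}), and
$\Vert\bm x\Vert_\infty\le\osc(\bm x)$ because $\sum_k x_k=0$ by Step M3 and
(\ref{normal}). This proves (\ref{bound}). \qed

\end{document}
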